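# The Capacity of Filtering for Non-Negative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sub-linear time decoders for compressed sensing usually begin by *filtering*. From $t$ linear measurements of a non-negative signal $x\in\mathbb R^N$, they compute a short list containing all *heavy* coordinates. These are the coordinates that exceed $\gamma$ times the weight left after the $d$ largest ones are deleted. We determine the leading constant in $t$. Let $C$ be the positive root of $e^{dC}-e^{(d-1)C}=\gamma$.

- (*Lower bound*) For all parameters, lists of size $L$ require $t\ge \ln(N/L)/C$.
- (*Strongly explicit matrices at capacity*) For fixed $d,\gamma,\eta$ and large $N$, we give a strongly explicit "for all" filter with $(1+\eta)\ln N/C$ measurements. It has constant list size, decodes in time $\mathrm{poly}(\log N)$ and tolerates measurement noise.
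- (*Growing sparsity*) Let $\gamma=\epsilon/d$ with $\epsilon$ fixed, and let $d,N/d\to\infty$. Suppose each heavy coordinate may be missed with fixed probability $\delta\in(0,1)$. Then lists of size $O(d)$ need, and can be obtained from, $(1-\delta\pm\eta)\,d\ln(N/d)/W(\epsilon)$ measurements, where $W$ is the Lambert function.

In the "for all" model with unrestricted $d$, we match the lower bound in the limit $\epsilon\to0$, with near-linear decoding time.

**Keywords and phrases** Compressed Sensing, Heavy Hitters, Capacity, Rate Splitting, List-Recoverable Codes

## 1 Introduction

In compressed sensing one observes $Mx$, for a $t\times N$ matrix $M$ with $t\ll N$, and seeks a good $d$-sparse approximation of $x$. Sub-linear time decoders usually have two steps. *Filtering* produces a list of candidate coordinates, and *estimation* assigns values to them.

Ngo, Porat and Rudra [12] formulated filtering for non-negative signals as follows. Let $H_d(x)$ be the set of the $d\ge1$ largest coordinates of $x\in\mathbb R^N_{\ge0}$, and let $\tau_d(x)=\|x-x_{H_d(x)}\|_1$ be the weight of the tail. Coordinate $i$ is *heavy* if
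$$x_i>\gamma\cdot\tau_d(x).$$
(We make the inequality strict so that the zeros of a $d$-sparse signal are not heavy.) A *$(d,\gamma,L)$-filter* is a real matrix $M$ with a decoder that, for all $x\ge0$, maps $Mx$ to at most $L$ coordinates including every heavy one. In a *randomized filter with error $\delta$*, for each $x$, each heavy coordinate is listed with probability at least $1-\delta$. The usual choice is $\gamma=\epsilon/d$, so that the unlisted part of $H_d(x)$ has weight at most $\epsilon\,\tau_d(x)$.

The filters of [12] concatenate a list-recoverable code with the identity code, as the Count-Min sketch [2] does with a random code. They use $O(\frac d\epsilon\log N)$ measurements with slow decoding, and an extra factor $\log\log_dN$ with fast decoding. For the threshold $\|x\|_1/k$, Li, Nakos and Woodruff [10] obtained $O(k\log(N/k))$ measurements and showed that signed signals need $\Omega(k^2)$. Cheraghchi and Nakos [1] kept $O(k\log(N/k))$ measurements and decoded in time $k\,\mathrm{poly}(\log N)$. The lower bounds for related recovery problems [3, 11, 15] hold up to unspecified constants.

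The identity code is called "wasteful" in [12], and we ask how wasteful it is. Its cost is easy to bound. A signal with $\ell=d+\lceil1/\gamma\rceil-1$ equal non-zero entries has $\ell$ heavy coordinates, so the inner lists need size $\ell$. For an outer code in $[q]^n$, random lists of that size capture $N(\ell/q)^n$ codewords on average. Hence list recovery with the identity as inner code needs
$$t=nq\ge e\,\ell\ln(N/L).$$
What can the best inner code do? In other words, how much information about the heavy coordinates can one real measurement carry?

**Our Results.** The answer is $C=C(d,\gamma)$ nats, where $C>0$ is defined by
$$e^{dC}-e^{(d-1)C}=\gamma. \tag{1}$$
Every filter has $t\ge\ln(N/L)/C$ (Theorem 3.2). For fixed $d$ and $\gamma$, strongly explicit matrices attain this bound within a factor $1+\eta$, with constant list size and $\mathrm{poly}(\log N)$ decoding time (Theorem 4.8). The constants and exponents depend on $d,\gamma,\eta$ and are large.

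When $\gamma=\epsilon/d$ and $d$ grows, $dC$ tends to $W(\epsilon)$, the solution of $We^W=\epsilon$. In this regime we match the lower bound for randomized filters, for every fixed $\epsilon$ and every fixed error $\delta\in(0,1)$ (Theorem 4.9). For $\epsilon=1$ and small $\delta$, the optimum is about $1.76\,d\ln(N/d)$, against $5.44\,d\ln(N/d)$ for the identity code. The ratio tends to $e$ as $\epsilon\to0$ and is unbounded as $\epsilon\to\infty$.

Finally, for small enough $\epsilon$ and every $d$, we give a "for all" filter with $(1+\eta)\frac d\epsilon\ln(\epsilon N/d)$ measurements and near-linear decoding time, provided $\epsilon N/d$ is large (Theorem 5.1). This has the optimal leading constant. We leave open the exact "for all" constant for fixed $\epsilon$ and rapidly growing $d$. We make no claim about the estimation step.

**Our Techniques.** There are two natural guesses for $dC$ when $d$ is large. A signal with $d$ equal heavy coordinates suggests $\ln(1+\epsilon)$. A decoder that treats the other large coordinates as noise suggests $\epsilon/(1+\epsilon)$. The truth $W(\epsilon)$ lies strictly between them.

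The hardest signal has geometrically decreasing entries, with ratio $e^{-C}$. Equation (1) says that its largest entry lies exactly at the threshold. Its measurement vector is self-similar, so each entry can contribute at most $tC$ nats to it. Geometric weights were used for lower bounds by Do Ba, Indyk, Price and Woodruff [3], and channel capacity by Price and Woodruff [15]. Our entropy computation is a simple case of the dimension formula for self-similar measures [4].

The matching construction has three parts.

First, we replace the ones of the identity code by random weights. This saves the factor $e$ for a coordinate that carries a small known fraction of the signal. The weights imitate the optimal input of the exponential noise channel (Verdú [17]), whose capacity $\ln(1+\gamma)$ is the case $d=1$ of (1). Min-type estimators with other random weights appear in [9].

Second, we split every coordinate into many pieces of unequal size, each carrying part of its index, and we peel the pieces off one at a time. This follows rate splitting [16] and power allocation for sparse superposition codes [7]. Our difficulty is that the weights of the $d$ coordinates are adversarial and unknown, and some may be too light ever to be decoded. The main point is a profile of piece sizes that has total rate exactly $C$ and never gets stuck before the heavy coordinates are found.

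Third, we use the result as the inner code in the framework of [12].

## 2 Coding Theory Facts

Running times count arithmetic operations and comparisons on reals. Decoders are measurable. A matrix is *strongly explicit* if each entry can be computed in time $\mathrm{poly}(\log N)$. We write $u_+$ for the coordinatewise positive part of $u$.

A code of block length $n$ is *$(\alpha,\ell,L)$-list recoverable* if, for any sets $S_1,\dots,S_n$ of size at most $\ell$, at most $L$ codewords have their $j$th symbol in $S_j$ for at least $\alpha n$ positions $j$. We use the following result on the folded Reed-Solomon codes of [5].

▶ **Theorem 2.1** ([6], [8, Theorem 3.1]). *For every $\ell\ge1$ and $0<\eta<1/2$ there are integers $f,L$ such that the following holds for every prime $p$ and every $n<p/f$. The $f$-folded Reed-Solomon code in $(\mathbb F_p^f)^n$ with $p^{\lfloor(1-2\eta)fn\rfloor}$ codewords is $(1-\eta,\ell,L)$-list recoverable. Encoding and list recovery take deterministic time $p^{O_{\ell,\eta}(1)}$.*

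The next lemma is [12, Theorem 3.7] with agreement $1-\eta$ in place of $1/2$. It and Lemma 2.3 are proved in Appendix A.

▶ **Lemma 2.2.** *Let $M_{\rm in}$ have $Q$ columns. Suppose that from $M_{\rm in}z+\nu$, for any $z\ge0$ and any $\nu$, one can compute at most $\ell$ indices including every $\alpha$ with $z_\alpha>\gamma\tau_d(z)+\kappa\|\nu\|_1$. Let $M$ be the concatenation of a $(1-\eta,\ell,L)$-list recoverable code in $[Q]^n$ with $M_{\rm in}$. Then from $Mx+\nu$, for any $x\ge0$, one can compute at most $L$ coordinates including every $i$ with*
$$x_i>\gamma\tau_d(x)+\kappa\|\nu\|_1/(\eta n).$$
*This takes $n$ inner decodings and one list recovery.*

▶ **Lemma 2.3.** *Equation (1) has a unique positive root $C$. It satisfies $C<\gamma$ and $(d-1)C<W(d\gamma)<dC$.*

## 3 A lower bound based on a self-similar signal

Fix $0<\beta<1$. Let $I_0,I_1,\dots$ be independent and uniform in $[N]$, let $e_i$ be the $i$th standard basis vector, and put
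$$X=(1-\beta)\sum_{j\ge0}\beta^je_{I_j}.$$

▶ **Lemma 3.1.** *For every real $t\times N$ matrix $M$, the mutual information satisfies $I(I_0;MX)\le t\ln(1/\beta)$.*

**Proof.** Let $Y=MX$. Then $Y=(1-\beta)Me_{I_0}+\beta Y'$, where $Y'$ is independent of $I_0$ and distributed as $Y$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^t$, and let $h_k$ be the differential entropy of $\beta^{-k}Y+G$. It is finite because $Y$ is bounded.

Given $I_0$, the vector $\beta^{-k}Y+G$ is a translate of $\beta^{-(k-1)}Y'+G$. Therefore
$$I(I_0;Y+\beta^kG)=h_k-h_{k-1}.$$
Each coordinate of $\beta^{-n}Y+G$ has variance $O(\beta^{-2n})$, so $h_n\le nt\ln(1/\beta)+O(1)$ as $n\to\infty$. Summing over $k\le n$ gives
$$\liminf_{k\to\infty} I(I_0;Y+\beta^kG)\le t\ln(1/\beta).$$
The pairs $(I_0,Y+\beta^kG)$ converge in distribution to $(I_0,Y)$. Mutual information is lower semicontinuous under such convergence [13], and the lemma follows. ◀

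▶ **Theorem 3.2.** *Let $d\ge1$, $\gamma>0$ and $1\le L\le N$. Every $(d,\gamma,L)$-filter has $t\ge\ln(N/L)/C$. Every randomized $(d,\gamma,L)$-filter with error $\delta$ has*
$$t\ge\frac{(1-\delta)\ln(N/L)-\ln2}{C}.$$

**Proof.** Take any $\beta<e^{-C}$, so that $(1-\beta)/\beta^d>\gamma$. We have $X_{I_0}\ge1-\beta$. Deleting the coordinates $I_0,\dots,I_{d-1}$ shows that $\tau_d(X)\le\beta^d$. Hence $I_0$ is always heavy.

By averaging, we can fix the randomness of the filter so that $I_0$ is listed with probability $\pi\ge1-\delta$ over $X$. Fano's argument gives
$$H(I_0\mid MX)\le\ln2+\pi\ln L+(1-\pi)\ln N,$$
and the term $\ln 2$ is absent if $\pi=1$. Apply Lemma 3.1 and let $\beta\to e^{-C}$. ◀

## 4 Constructions based on splitting and concatenation

### 4.1 Weighted identity codes

Fix integers $m\ge100$ and $q,s\ge1$, and put $\xi=1/\sqrt m$. Divide $t=sq$ rows into $s$ groups of $q$ rows. A *word* is a vector $b\in\mathbb Z_{\ge0}^t$ with exactly one non-zero entry in each group and with $\|b\|_1\le ms$. There are $q^s\binom{ms}s$ words.

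A *cap* is a pair $(G,u)$, where $G\subseteq[t]$ has at most $q/m$ rows in each group, $u\in\mathbb Z^t_{\ge0}$, and $\|u\|_1\le(m+1)t$. There are at most $2^t\binom{(m+2)t}{t}\le(6m)^t$ caps. A word $b$ *fits* the cap if
$$\sum_{r\notin G}(b_r-u_r)_+\le2s.$$
The set $G$ is needed only in Section 5.

▶ **Lemma 4.1.** *There is $s_0(m)$ such that, for all $s\ge s_0(m)$ and all $q$, a uniformly random word fits a given cap with probability at most $\rho:=e^{-(1-8\xi)s}$.*

**Proof.** Put $g_r(w)=e^{-\xi^3w}$ for $r\in G$, and $g_r(w)=e^{-\xi(w-u_r)_+}$ for $r\notin G$. If a fitting word has entries $w_1,\dots,w_s$ in rows $r_1,\dots,r_s$, then
$$\prod_jg_{r_j}(w_j)\ge e^{-\xi^3ms-2\xi s}=e^{-3\xi s}.$$
The sum $\sum_{w\ge1}g_r(w)$ is at most $\xi^{-3}$ for $r\in G$, and at most $u_r+1/\xi$ otherwise. Summing also over the rows of group $j$ gives at most $U_j+2q\sqrt m$, where $U_j$ is the weight of $u$ in that group.

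Since $\sum_jU_j\le(m+1)sq$, the AM-GM inequality bounds the number of fitting words by
$$e^{3\xi s}\prod_j(U_j+2q\sqrt m)\le e^{3\xi s}q^s(\sqrt m+1)^{2s}.$$
On the other hand,
$$\binom{ms}s\ge\frac{((m-1)s)^s}{s!}\ge\frac{(e(m-1))^s}{e\sqrt s}.$$
Also $(\sqrt m+1)^2/(m-1)=1+2/(\sqrt m-1)\le e^{4\xi}$. So the probability is at most $e\sqrt s\,e^{-(1-7\xi)s}$. Choose $s_0$ so that $e\sqrt s\le e^{\xi s}$ for all $s\ge s_0$. ◀

Call a word $b$ *visible* from a linear subspace $V\subseteq\mathbb R^t$ if some $u\in V$ has
$$\|u\|_1\le mt\qquad\text{and}\qquad\|(b-u)_+\|_1\le s.$$

▶ **Lemma 4.2.** *Let $s\ge s_0(m)$, $Q=\lfloor e^{(1-9\xi)s}\rfloor$ and $\ell=\lceil q\sqrt m\ln(6m)\rceil+1$. There are words $A_1,\dots,A_Q$ such that, for every $J$ and every subspace $V$ of dimension at most $J$, at most*
$$\Gamma_J:=\ell(1+2mq)^J$$
*indices $c$ have $A_c$ visible from $V$. For fixed $m,q$, the words can be found deterministically in time $e^{O(s)}$.*

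**Proof.** Choose the words independently and uniformly. Consider pairs consisting of a cap and $\ell$ indices whose words all fit it. The expected number of such pairs is at most
$$(6m)^{sq}(Q\rho)^\ell\le(6m)^{sq}e^{-\xi s\ell}<1.$$
Fix a choice with no such pair. For fixed $m,q$ there are $e^{O(s)}$ words, caps and $\ell$-sets, so the method of conditional expectations finds one in time $e^{O(s)}$.

The $\ell_1$-ball of radius $mt$ in $V$ contains an $s$-net of size at most $(1+2mt/s)^J=(1+2mq)^J$. If $b$ is visible from $V$, then $\|(b-u')_+\|_1\le2s$ for some net point $u'$. Thus $b$ fits the cap $(\emptyset,\lceil u'_+\rceil)$, and fewer than $\ell$ indices do so for each $u'$. ◀

### 4.2 Splitting a coordinate into pieces

From now on $\beta=e^{-C}$, so that $\gamma=(1-\beta)/\beta^d$. Define
$$D=1+(d-1)(1-\beta),\qquad\sigma(a)=D\cdot\max\Big\{\frac1\gamma+a,\ \frac a{1-\beta}\Big\}\quad(0\le a\le1).$$
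The function $\sigma$ is positive, increasing, and Lipschitz with constant $\Lambda=D/(1-\beta)$.

Starting from $a_1=1$, put
$$p_k=\sigma(a_k)/q,\qquad a_{k+1}=a_k-p_k,$$
for as long as $a_k\ge0$. Let $K$ be the last index with $a_{K+1}\ge0$. A coordinate of weight $x_h$ will be split into pieces of weights $x_hp_1,\dots,x_hp_K$. Note that $p_k+\dots+p_K\le a_k$.

Each piece will carry about $s=t/q$ nats of the index. So the first lemma says that the total rate $K/q$ is almost $C$.

▶ **Lemma 4.3.** *If $q\ge(\Lambda+1/C)/\xi$, then $(1-\xi)qC\le K\le qC$.*

**Proof.** The two terms in the maximum are equal at $a=\beta^{d-1}$, and the first is the larger one below that point. Since $1+\gamma\beta^{d-1}=1/\beta$,
$$\int_0^1\frac{da}{\sigma(a)}=\frac{\ln(1+\gamma\beta^{d-1})+(1-\beta)\ln(1/\beta^{d-1})}{D}=\frac{C+(1-\beta)(d-1)C}{D}=C.$$
The intervals $[a_k-p_k,a_k]\cap[0,1]$ for $k\le K+1$ cover $[0,1]$. On the $k$th one,
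$$(1-\Lambda/q)\,\sigma(a_k)\le\sigma(a)\le\sigma(a_k).$$
So each interval contributes at most $1/(q-\Lambda)$ to the integral, and each of the first $K$ contributes at least $1/q$. Hence $(q-\Lambda)C-1\le K\le qC$, which gives the claim. ◀

The second lemma says that peeling cannot get stuck. In it, $a(h)$ bounds the fraction of coordinate $h$ that has not yet been removed.

▶ **Lemma 4.4.** *Let $U$ be a set of at most $d$ coordinates, with weights $x_h\ge0$ and numbers $a(h)\in[0,1]$. Let $\tau\ge0$ and $Z=\tau+\sum_{h\in U}x_ha(h)$. Suppose some $i\in U$ has $x_i>\gamma\tau$ and $a(i)>0$. Then some $h\in U$ has $a(h)>0$ and $x_h\sigma(a(h))\ge Z$.*

**Proof.** Suppose not. The second term in the definition of $\sigma$ gives $x_ha(h)\le(1-\beta)Z/D$ for every $h\in U$. The first term gives
$$\tau+x_ia(i)<x_i\big(1/\gamma+a(i)\big)\le x_i\sigma(a(i))/D<Z/D.$$
Adding the at most $d-1$ other coordinates, we get $Z<(1+(d-1)(1-\beta))Z/D=Z$, a contradiction. ◀

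### 4.3 The inner filter

Take the words of Lemma 4.2. The matrix $M$ has one column for each $h=(h_1,\dots,h_K)\in[Q]^K$, namely
$$M_h=p_1A_{h_1}+\dots+p_KA_{h_K}.$$
The decoder cannot tell which pieces are real or what they weigh. It therefore follows every possibility, and works with spans in place of residuals.

> **Algorithm 1** Decoding algorithm for $M$
>
> **Input:** $y=Mx+\nu$
>
> Set $J=(d+1)K$ and start with the empty chain.
>
> **for** $j=1,\dots,J$: extend each chain $(c_1,\dots,c_{j-1})$ by every $c\in[Q]$ such that $A_c$ is visible from $\mathrm{span}(y,A_{c_1},\dots,A_{c_{j-1}})$.
>
> Let $S$ be the set of indices that occur in some chain. **Return** $S^K$.

▶ **Theorem 4.5.** *Let $s\ge s_0(m)$ and $q\ge(\Lambda+1/C)/\xi$. For every $x\ge0$ and every $\nu$, Algorithm 1 returns at most $(2\Gamma_J^J)^K$ coordinates. They include every $i$ with $x_i>\gamma\tau$, where*
$$\tau=\tau_d(x)+(q/s)\|\nu\|_1.$$

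**Proof.** By Lemma 4.2 there are at most $\Gamma_J^j$ chains of length $j$. So $|S|\le2\Gamma_J^J$, which gives the list size.

Fix $i$ with $x_i>\gamma\tau$. We construct a chain that contains $i_1,\dots,i_K$. The vector $y-\nu$ is the sum of the *pieces* $x_hp_kA_{h_k}$. We remove pieces one at a time, always taking the first remaining piece of some coordinate $h$, and we append its index $h_k$ to the chain. Put $a(h)=a_k$ if the first remaining piece of $h$ is its $k$th, and $a(h)=0$ if none remains. Let $v$ be $y$ minus the removed pieces. Then $v$ lies in the span of $y$ and the words of the current chain.

Start with $U=H_d(x)$, and let $Z$ be as in Lemma 4.4. Suppose some coordinate of $U$ with weight above $\gamma\tau$ has a remaining piece. Then $Z>0$. By Lemma 4.4, the first remaining piece of some $h\in U$ has weight
$$\mu=x_hp_k=x_h\sigma(a_k)/q\ge Z/q.$$
We check that $u=v/\mu$ makes $A_{h_k}$ visible.

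- Words have norm at most $ms$, and the remaining pieces outside $U$ have total weight at most $\tau_d(x)$. Hence
$$\|v\|_1\le ms\Big(\tau_d(x)+\sum_{h'\in U}x_{h'}a(h')\Big)+\|\nu\|_1\le msZ,$$
and so $\|u\|_1\le msq=mt$.
- All pieces are non-negative, so $u\ge A_{h_k}+\nu/\mu$. Hence $\|(A_{h_k}-u)_+\|_1\le q\|\nu\|_1/Z\le s$.

So we may remove this piece and extend the chain. After at most $dK$ steps, every coordinate of $H_d(x)$ with weight above $\gamma\tau$ has been removed completely. If $i\in H_d(x)$, we are done.

Otherwise every coordinate of $H_d(x)$ has weight at least $x_i$, so all of them have been removed completely. Now take $U=\{i\}$. The remaining pieces outside $U$ still weigh at most $\tau_d(x)$, so the same argument removes $i$ in $K$ further steps. In both cases $i\in S^K$. ◀

▶ **Corollary 4.6.** *Fix $d\ge1$ and $\gamma,\eta>0$. For all large $n$ there is a non-negative integer matrix with $n$ columns, each of $\ell_1$-norm $O(\log n)$, and at most $(1+\eta)\ln n/C$ rows. Its decoder lists $O(1)$ coordinates, including every $i$ with*
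$$x_i>\gamma\tau_d(x)+O(\|\nu\|_1/\log n).$$
*Construction and decoding take deterministic time $\mathrm{poly}(n)$.*

**Proof.** Decreasing $\gamma$ slightly only strengthens the guarantee, and it changes $C$ slightly. So we may assume that $\beta$ is rational, and then the $p_k$ are rational too. Take $m$ large, $q=\lceil(\Lambda+1/C)/\xi\rceil$, and the least $s$ with $Q^K\ge n$. Keep $n$ columns. By Lemma 4.3,
$$t=sq\le\frac{(1+o(1))\ln n}{(1-9\xi)(1-\xi)C}.$$
Multiplying the matrix by a constant clears the denominators. The list size in Theorem 4.5 does not depend on $s$.

To test visibility, try all $3^t$ ways of placing each $u_r$ below $0$, between $0$ and $b_r$, or above $b_r$. Each way gives $O(t)$ linear inequalities in at most $J=O(1)$ unknowns, which Fourier-Motzkin elimination decides in $t^{O(1)}$ steps. The total time is $e^{O(s)}=\mathrm{poly}(n)$. ◀

▶ **Remark 4.7.** Let $\gamma=\epsilon/d$, with $\epsilon$ and $\eta$ fixed, and let $d$ grow. Then $C=\Theta(1/d)$ and $\Lambda=O(d)$. So the choice above has $K=O(1)$ and $q,J,\ell=O(d)$, while $s_0(m)$ does not depend on $d$. Theorem 4.5 therefore gives a "for all" filter with $(1+\eta)\ln N/C$ rows and list size $e^{O(d^2\log d)}$. For $d\le(\ln N)^{0.49}$ this is $N^{o(1)}$, so Theorem 3.2 remains tight. We make no efficiency claim in this range.

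### 4.4 Specific instantiations

**Explicit construction.** We concatenate the inner filter with a folded Reed-Solomon code.

▶ **Theorem 4.8.** *Fix $d\ge1$ and $\gamma,\eta>0$. There are constants $L,c$ such that, for all large $N$, there is a strongly explicit non-negative integer matrix $M$ with*
$$t\le(1+\eta)\frac{\ln N}{C(d,\gamma)}$$
*rows and $N$ columns, each of $\ell_1$-norm $O(\log N)$. Given $Mx+\nu$, for any $x\ge0$ and any $\nu$, a deterministic $\mathrm{poly}(\log N)$-time decoder returns at most $L$ coordinates. They include every $i$ with*
$$x_i>\gamma\,\tau_d(x)+c\,\|\nu\|_1/\ln N.$$

**Proof.** Let $\eta'$ be small in terms of $\eta$, and let $\ell'$ be the list size of Corollary 4.6 for $\eta'$. Take $f$ and $L$ from Theorem 2.1 for $\ell'$ and $\eta'$. Choose a prime $p\in[\ln N,2\ln N]$, and the least block length $n$ for which the code has at least $N$ codewords. Then
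$$\ln N\le n\ln(p^f)\le\frac{(1+o(1))\ln N}{1-2\eta'}.$$
In particular, $n<p/f$ for large $N$.

Keep $N$ codewords and apply Lemma 2.2, using the inner matrix with $p^f=\mathrm{poly}(\log N)$ columns. The number of rows is at most $(1+\eta')\,n\ln(p^f)/C$. The noise coefficient is $O(1/(n\ln p^f))=O(1/\ln N)$, and the column norm is $O(n\ln p^f)=O(\log N)$. The outer and inner codes are both built and decoded in time $\mathrm{poly}(p)$. ◀

The noise term has the best possible order for this column norm, because $x=e_i$ and $\nu=-M_i$ produce the outcome $0$ for every $i$. (The same example shows that the noise coefficient stated in [12, Lemma 3.8] is too small. We do not use that lemma.)

**Randomized construction.** Hashing reduces large $d$ to constant $d$. The proof is in Appendix B.

▶ **Theorem 4.9.** *Fix $\epsilon,\eta>0$ and $0<\delta<1$. There is a constant $c$ such that, for all $d\ge c$ and $N\ge cd$, there is a randomized $(d,\epsilon/d,cd)$-filter with error $\delta$ and*
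$$t\le(1-\delta+\eta)\,\frac{d\ln(N/d)}{W(\epsilon)}.$$
*It uses $O(\log N)$ random bits and decodes in time $d\cdot\mathrm{poly}(\log N)$.*

By Theorem 3.2 and Lemma 2.3, every randomized filter with error $\delta$ and list size $O(d)$ has $t\ge(1-\delta-o(1))\,d\ln(N/d)/W(\epsilon)$ as $d,N/d\to\infty$.

## 5 A recursive construction for small $\epsilon$

When $\epsilon$ is small, the $d$ largest coordinates occupy few rows, and we can ignore those rows in place of peeling. We combine this observation with the prefix-tree recursion of [1, 2, 14]. The proof is in Appendix C.

▶ **Theorem 5.1.** *Fix $\eta>0$. There is a constant $c$ such that the following holds for all $d\ge1$, $0<\epsilon\le1/c$ and $N\ge cd/\epsilon$. There is a random matrix with*
$$t\le(1+\eta)\,\frac d\epsilon\,\ln\frac{\epsilon N}d$$
*rows that, with probability at least $1-2^{-t}$, is a $(d,\epsilon/d,cd/\epsilon)$-filter for all $x\ge0$. Given access to the stored matrix, decoding takes time $O(t\log(\epsilon N/d))$.*

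Since $C<\gamma=\epsilon/d$, Theorem 3.2 gives $t\ge\frac d\epsilon\ln(N/L)$. So the leading constant is optimal up to $\eta$ as $\epsilon N/d\to\infty$.

## A Missing Proofs from Section 2

### A.1 Proof of Lemma 2.2

**Proof.** Let $c_i$ be the $i$th outer codeword. Column $i$ of $M$ stacks the columns of $M_{\rm in}$ indexed by $c_i(1),\dots,c_i(n)$. So block $j$ of the outcome is $M_{\rm in}z^{(j)}+\nu^{(j)}$, where
$$z^{(j)}_\alpha=\sum_{i:\,c_i(j)=\alpha}x_i.$$
Non-negativity gives $z^{(j)}_{c_i(j)}\ge x_i$. Deleting the symbols of the coordinates in $H_d(x)$ shows that $\tau_d(z^{(j)})\le\tau_d(x)$.

At least $(1-\eta)n$ blocks have $\|\nu^{(j)}\|_1\le\|\nu\|_1/(\eta n)$. If $i$ is as in the statement, the inner list of each such block contains $c_i(j)$. Hence list recovery returns $i$. ◀

### A.2 Proof of Lemma 2.3

**Proof.** The left side of (1) equals $e^{(d-1)C}(e^C-1)$, which increases from $0$ to $\infty$. From $1-e^{-C}<C<e^C-1$ we get
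$$Ce^{(d-1)C}<\gamma<Ce^{dC}.$$
Thus $C<\gamma$ and $(d-1)Ce^{(d-1)C}<d\gamma<dCe^{dC}$. The claim follows because $we^w$ is increasing for $w\ge 0$. ◀

## B Proof of Theorem 4.9

**Proof.** Let $\theta<\min(\delta,1/2)$ be small in terms of $\eta$, and put $d_*=\lceil3/\theta^4\rceil$. Let $B$ be the largest power of two that is at most $d/d_*$, and let $d_0=\lceil d/B\rceil$. Then $d_*\le d_0\le2d_*$ and $Bd_0\le(1+\theta)d$.

Pad $x$ with zeros and write its coordinates as pairs $(\alpha,j)\in\{0,1\}^{\log_2B}\times[N']$, where $N'=\lceil N/B\rceil$. Let $g:[N']\to\{0,1\}^{\log_2B}$ be a 3-wise independent uniform hash function, which takes $O(\log N)$ random bits. Send $(\alpha,j)$ to position $j$ of bucket $\alpha\oplus g(j)$. Each bucket is now a signal of length $N'$.

Measure the first $\lceil(1-\delta+\theta)B\rceil$ buckets with the filter of Theorem 4.8, with slack $\theta$ and parameters
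$$d_1=\lfloor(1+3\theta)d_0\rfloor+1,\qquad\gamma_1=\frac{\epsilon}{(1+\theta)d_0}.$$
Output the union of the lists. Only finitely many pairs $(d_1,\gamma_1)$ can occur, so the list size and decoding time are as claimed.

Since $d_1\gamma_1\ge\epsilon$, Lemma 2.3 gives $C(d_1,\gamma_1)>W(\epsilon)/d_1$. Therefore
$$t\le\lceil(1-\delta+\theta)B\rceil\,(1+\theta)\,\frac{d_1\ln N'}{W(\epsilon)}.$$
We have $Bd_1\le(1+O(\theta))d$ and $\ln N'\le\ln(N/d)+O(1)$. This proves the bound on $t$ for small $\theta$ and large $c$.

Now fix $x$ and a heavy coordinate $i=(\alpha,j)$, and write $\tau=\tau_d(x)$. The bucket of $i$ is uniform, so it goes unmeasured with probability at most $\delta-\theta$. Condition on $g(j)$. Each position $j'\ne j$ of this bucket then receives a uniformly random one of the $B$ coordinates $(\cdot,j')$, and these choices are pairwise independent.

Let $H$ consist of the $d+\lceil\theta d\rceil\le(1+2\theta)d$ largest coordinates of $x$. The coordinates outside $H$ have total weight at most $\tau$, and each weighs at most $\tau/(\theta d)$. Among the positions $j'\ne j$, let $X$ count those filled from $H$, and let $Y$ be the total weight of the others. Using $1/B\le d_0/d$,
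$$\mathbb EX\le(1+2\theta)d_0,\quad\operatorname{Var}X\le2d_0,\quad\mathbb EY\le\frac{\tau d_0}d,\quad\operatorname{Var}Y\le\frac{\tau^2d_0}{\theta d^2}.$$
By Chebyshev's inequality, we have $X\le(1+3\theta)d_0$ and $Y\le(1+\theta)\tau d_0/d$, except with probability at most
$$\frac2{\theta^2d_0}+\frac1{\theta^3d_0}\le\theta.$$
In that case, deleting at most $d_1$ entries from the bucket leaves weight $Y$, and $\gamma_1Y\le\epsilon\tau/d<x_i$. So $i$ is heavy in its bucket, and it is listed if that bucket is measured. The total error is at most $\delta$. ◀

## C Proof of Theorem 5.1

**Proof.** Use the notation of Section 4.1, with $\gamma=\epsilon/d$, $q=\lceil1/\gamma\rceil$ and a large constant $m$. We may assume $\epsilon\le1/m$, so that $d\le q/m$. Fix a constant $s\ge s_0(m)$ for which $B:=\lfloor1/(5\rho)\rfloor\ge e^{(1-9\xi)s}$.

Take a forest with $q$ roots. In the first $n=\lceil\ln(N/q)/\ln B\rceil$ levels, each node has $B$ children. In the next $n'=\lceil\xi n\rceil$ levels, each node has one child. Identify $[N]$ with a set of leaves. Give every non-root node an independent uniformly random word, and let column $i$ stack the words on the path to leaf $i$. Then
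$$t=(n+n')sq\le q\Big(\frac{1+\xi}{1-9\xi}\ln(\gamma N)+3s\Big).$$
This is within the claimed bound when $m$ and $\gamma N$ are large.

Fix one cap for each level. A node *survives* if every word on the path to it fits the cap of its level. Let $X$ count the survivors in levels $1,\dots,n$, and let $Y$ count the surviving leaves. We claim that
$$\mathbb E\big[2^XB^{n'Y}\big]\le2^q.$$
Let $E_k$ be the expected factor contributed by the proper descendants of a survivor at level $k$. By Lemma 4.1, $E_n\le1+(\rho B)^{n'}\le2$. If $E_k\le2$, then
$$E_{k-1}\le\big(1+\rho(2E_k-1)\big)^B\le e^{3/5}<2.$$
The $q$ trees are independent, so the claim follows.

There are at most $(6m)^t$ sequences of caps. By Markov's inequality and a union bound, with probability at least $1-2^{-t}$ every sequence satisfies
$$X+Yn'\log_2B\le T:=q+t\log_2(12m).$$
Assume this holds. Then each level has at most $T$ survivors, and at most $L:=\lfloor T/(n'\log_2B)\rfloor=O(q)$ leaves survive.

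Given $y=Mx$, the *score* of a node is the minimum of $y_r/b_r$ over the non-zero entries $b_r$ of the words on the path to it. The decoder starts from the roots. At each level it keeps the $\lfloor T\rfloor$ best-scoring children of the nodes kept so far, and at the end it outputs the $L$ best-scoring leaves. With linear-time selection this takes time $O((n+n')T)=O(t\log(\gamma N))$.

To prove correctness, let $v>\gamma\tau_d(x)$ be the least weight of a heavy coordinate. (If there is none, there is nothing to prove.) Every heavy leaf, and each of its ancestors, has score at least $v$.

In each level, let $G$ be the set of rows used by the columns in $H_d(x)$. It has at most $d\le q/m$ rows in each group. Let $w$ be the measurement of the tail of $x$ in that level, so that $\|w/v\|_1\le ms/\gamma\le msq$. Then $(G,\lceil w/v\rceil)$ is a cap, and the outcome of that level equals $w$ outside $G$. So every node of score at least $v$ survives this sequence of caps.

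Hence each level has at most $T$ nodes of score at least $v$. Their parents also have score at least $v$, so by induction the decoder keeps all of them. At most $L$ leaves have such a score, so all of them are output, and they include every heavy coordinate. ◀
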